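# A Short Proof of the MUVERA Theorem: Chamfer Approximation via a Hamming Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fixed Dimensional Encodings (FDEs) of Dhulipala, Hadian, Jayaram, Lee and Mirrokni turn two sets of unit vectors into two single vectors. Their main theorem says that the dot product of these encodings approximates the Chamfer similarity of the sets. Its proof treats overestimates, occupied clusters, empty clusters, projections and expectations in separate steps.

We prove the theorem, for the same encodings, with one exponential moment computation. Subtracting a Hamming penalty from the error of each document vector gives a random variable of nonpositive mean, and the total error is dominated by these variables. The argument uses neither Hoeffding's inequality nor the Johnson–Lindenstrauss lemma. It also gives parameters independent of the query size, and lowers the dependence on $\varepsilon$ in the resulting search time from $\varepsilon^{-4}$ to $\varepsilon^{-2}$.

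## 1 Introduction

Multi-vector retrieval models, beginning with ColBERT [10], describe each query and document by a set of embeddings, and compare two sets by their *Chamfer similarity* (§1.1). Standard search engines, on the other hand, handle one vector per item. MUVERA [5] connects the two settings with a randomized, data-oblivious encoding of sets as vectors. Its main theorem [5, Theorem 2.1] guarantees additive error $\varepsilon$, in expectation and with probability $1-\delta$, in dimension $(m/\varepsilon\delta)^{O(1/\varepsilon^2)}$. Here $m$ is the total size of the two sets.

The obstacle in analyzing this encoding is that it makes a random *selection*. A hash function decides which document vectors each query vector meets, and a random projection then scores them. The proof in [5] first shows that the selection is good, by conditioning on the accuracy of all the hashes and distinguishing two kinds of clusters. It then conditions on the accuracy of all the projected scores, and finally returns to the failure event to bound the expectation.

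**Contributions.** We give a proof that never needs to show that the selection is good. If $X$ is the approximation error, we show directly that
$$\mathbb E\, e^{\lambda(|X|-\varepsilon)}\le\delta$$
for a suitable $\lambda>0$. This inequality contains the upper and lower bounds, both in probability and in expectation (Theorem 2.1). It also multiplies across independent repetitions, which gives a faster version of the search guarantee of [5] (Theorem 2.2). The proof uses the probability that a random hyperplane separates two vectors, and one elementary moment estimate that we prove in full.

### 1.1 Chamfer Similarity and the Approximation Problem

Throughout, $Q,P\subset\mathbb R^d$ are finite nonempty sets of unit vectors, and $\varepsilon,\delta\in(0,1]$. The normalized Chamfer similarity is
$$\mathrm{NChamfer}(Q,P)=\frac1{|Q|}\sum_{q\in Q}\max_{p\in P}\langle q,p\rangle .$$
The aim is to approximate it by $\frac1{|Q|}\langle \mathbf F_{\rm q}(Q),\mathbf F_{\rm doc}(P)\rangle$, where the random maps $\mathbf F_{\rm q},\mathbf F_{\rm doc}$ are drawn without seeing the data. We write $\theta(x,y)\in[0,\pi]$ for the angle between $x$ and $y$. For each $q\in Q$, we fix in advance a point $p_q\in P$ that attains the maximum above.

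### 1.2 Our Approach: Replacing Selection by a Penalty

The projection supplies an unbiased estimate $A(q,p)$ of $\cos\theta(q,p)$. The hash supplies an unbiased estimate $T(q,p)$ of $\theta(q,p)$, namely a rescaled Hamming distance. The encoding reports $A(q,p)$, averaged over points $p$ that minimize $T(q,p)$.

For *every* $p\in P$, selected or not, consider
$$\underbrace{\pm\big(A(q,p)-\langle q,p_q\rangle\big)}_{\text{error}}\;-\;\underbrace{\big(T(q,p)-T(q,p_q)\big)}_{\text{penalty}} .$$
At a selected point the penalty is at most zero, so this expression bounds the error. At any fixed point the expected penalty covers the expected error, because cosine is 1-Lipschitz. We are left with $2|P|$ sums of independent variables, each of nonpositive mean, and the selection no longer appears.

### 1.3 Related Work on Approximating Chamfer Similarity

The closest work is [5], to which the construction and the theorem are due. We refer to its corrected arXiv version; the conference version claimed an exponent of $O(1/\varepsilon)$, with an error reported in [8]. We know of no other proof of the theorem. Jayaram [8] and Jayaram, Lin, Mirrokni and Woodruff [9] quote it and prove lower bounds. The latter show that the exponent $1/\varepsilon^2$ is nearly optimal when $m$ is a large enough power of $1/\varepsilon$.

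DESSERT [6] proves separate upper and lower tail bounds for a maximum of hash-based similarity estimates, with no projection involved. The quality of a Hamming-nearest point is also studied in [12, §3.2.1], through pairwise comparisons and a union bound.

Our tools are classical. The penalty adapts the exact penalization of Lipschitz functions [4], and the comparison with the true optimum used for empirical risk minimization, as in the offset method of [11]. Bounding a maximum by a sum of exponentials is standard [2]. Lemma A.2 is a Bernstein-type estimate [2] together with the comparison of sign and Gaussian moments used by Achlioptas [1]. What we add is the observation that one penalized quantity controls the whole FDE error.

## 2 Fixed Dimensional Encodings

We recall the construction of [5], abbreviating its parameters $k_{\tt sim},d_{\tt proj},R_{\tt reps}$ to $k,t,R$.

**Partition and Projection.** Draw standard Gaussian vectors $g_1,\dots,g_k\in\mathbb R^d$ and uniform sign vectors $s_1,\dots,s_t\in\{\pm1\}^d$, all independent. The SimHash code [3] and the projection of $x$ are
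$$\varphi(x)=\big(\mathbf 1(\langle g_i,x\rangle>0)\big)_{i\le k},\qquad \psi(x)=\tfrac1{\sqrt t}\big(\langle s_i,x\rangle\big)_{i\le t}.$$
One may also omit the projection and let $\psi$ be the identity, as [5] does when $t=d$.

**Cluster Representatives.** For $b\in\{0,1\}^k$, let $c_b$ be the centroid of the points of $P$ with code $b$. If there are none, let $c_b$ be a point of $P$ whose code is nearest to $b$ in Hamming distance, with any rule for ties. We use only the following property:

> $(\star)$ The vector $c_b$ is an average of points of $P$ whose codes are nearest to $b$.

**The Encodings.** Both encodings have one block for each $b\in\{0,1\}^k$. Block $b$ of $\mathbf F_{\rm q}(Q)$ is $\sum_{q\in Q:\,\varphi(q)=b}\psi(q)$, and block $b$ of $\mathbf F_{\rm doc}(P)$ is $\psi(c_b)$. Hence
$$\langle \mathbf F_{\rm q}(Q),\mathbf F_{\rm doc}(P)\rangle=\sum_{q\in Q}\langle\psi(q),\psi(c_{\varphi(q)})\rangle. \tag{1}$$

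**Repetitions.** For $R>1$, one concatenates $R$ independent copies of this construction. The dimension is $d_{\tt FDE}=2^k tR$, and the error is
$$X=\frac{\langle \mathbf F_{\rm q}(Q),\mathbf F_{\rm doc}(P)\rangle}{R\,|Q|}-\mathrm{NChamfer}(Q,P).$$

### 2.1 Theoretical Guarantees for FDEs

Both theorems below are proved in Appendix A.

**Theorem 2.1** (FDE Approximation). *Let $r=256\,\varepsilon^{-2}\ln(2|P|/\delta)$. If $k,t\ge r$ and $R=1$, then*
$$\Pr\big[|X|>\varepsilon\big]\le\delta\qquad\text{and}\qquad \mathbb E|X|\le\varepsilon .$$
*If $\psi$ is the identity, the condition on $t$ is not needed.*

This contains [5, Theorem 2.1] in full. With $m=|Q|+|P|$ we have $r\le512\,\varepsilon^{-2}\ln(m/\varepsilon\delta)$, so the choice $k,t=O(\varepsilon^{-2}\log(m/\varepsilon\delta))$ made there is covered. The claim about expectations follows from $|\mathbb EX|\le\mathbb E|X|$. Taking $k=t=\lceil r\rceil$ gives $d_{\tt FDE}=(2|P|/\delta)^{O(1/\varepsilon^2)}$ for queries of any size.

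The same computation strengthens the nearest neighbor guarantee [5, Theorem 2.2].

**Theorem 2.2.** *Let $Q,P_1,\dots,P_n$ be finite nonempty sets of unit vectors, with $n\ge2$ and $m=|Q|+\max_j|P_j|$. For every constant $C>0$, there are $k,t=O(\varepsilon^{-2}\log m)$ and $R=O(1+\log n/\log m)$ such that, with probability at least $1-n^{-C}$, any index $j^*$ maximizing $\langle \mathbf F_{\rm q}(Q),\mathbf F_{\rm doc}(P_j)\rangle$ satisfies*
$$\mathrm{NChamfer}(Q,P_{j^*})\ge\max_j \mathrm{NChamfer}(Q,P_j)-\varepsilon .$$
*The dimension is $m^{O(1/\varepsilon^2)}\log n$. Once the documents are encoded, finding $j^*$ takes time $O(|Q|(d+n)\,\varepsilon^{-2}\log(mn))$.*

## 3 Comparison with the Original Analysis

**Steps of the Proof.** The two proofs start from the same unbiased estimators. The table shows what becomes of each step in [5, Appendix A].

| Step in [5] | In Appendix A below |
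|---|---|
| One-sided error lemma for the upper bound | The sign $\sigma$ in (3) covers both bounds |
| Cases for occupied and empty clusters | One pointwise bound, (4) |
| Conditioning on all Hamming distances, via Hoeffding | The penalty makes the mean nonpositive |
| Conditioning on all projected scores, via Johnson–Lindenstrauss | The projection is a summand in (3) |
| Separate expectation analysis | Jensen's inequality applied to (6) |
| For repetitions: truncation, a bias estimate and a Chernoff bound | The product of $R$ copies of (6) |

**Parameters.** For search, [5] uses $O(\varepsilon^{-2}\log n)$ repetitions and dimension $(m/\varepsilon)^{O(1/\varepsilon^2)}\log^2n$. Its query time is $O(|Q|(d+n)\,\varepsilon^{-4}\log(mdn/\varepsilon)\log n)$. Theorem 2.2 improves this time bound by a factor of $\Omega(\varepsilon^{-2}\log n)$.

## 4 Conclusion

Once the Hamming distance is treated as a penalty, the FDE error is dominated by sums of independent variables with nonpositive mean. Both theorems of MUVERA then follow from a single moment bound.

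**Limitations:** We have not optimized the constants, and they do not explain the much smaller parameters that work in the experiments of [5]. The exponent $O(1/\varepsilon^2)$ in the dimension is unchanged.

## References

[1] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 66(4), 2003.

[2] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*, Chapter 2. Oxford University Press, 2013.

[3] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[4] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[5] L. Dhulipala, M. Hadian, R. Jayaram, J. Lee, V. Mirrokni. MUVERA: Multi-vector retrieval via fixed dimensional encodings. *NeurIPS*, 2024. Corrected version: arXiv:2405.19504.

[6] J. Engels, B. Coleman, V. Lakshman, A. Shrivastava. DESSERT: An efficient algorithm for vector set search with vector set queries. *NeurIPS*, 2023. arXiv:2210.15748.

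[7] M. X. Goemans, D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42(6), 1995.

[8] R. Jayaram. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475, 2026.

[9] R. Jayaram, H. Lin, V. Mirrokni, D. P. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393, 2026.

[10] O. Khattab, M. Zaharia. ColBERT: Efficient and effective passage search via contextualized late interaction over BERT. *SIGIR*, 2020.

[11] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

[12] *Locality-sensitive hashing for efficient hard negative sampling in contrastive learning*. arXiv:2505.17844, 2025.

## A Proofs from Section 2.1

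We record two standard facts. In both, $x,y$ are unit vectors, $g$ is a standard Gaussian vector, and $s$ is a uniform sign vector.

**Fact A.1** ([7, 3]). *The bits $\mathbf 1(\langle g,x\rangle>0)$ and $\mathbf 1(\langle g,y\rangle>0)$ differ with probability $\theta(x,y)/\pi$.*

Indeed, this is clear if $y=\pm x$. Otherwise $g^\perp$ meets the plane spanned by $x$ and $y$ in a uniformly random line through the origin.

**Lemma A.2.** *Let $\bar Z$ be the average of $N$ independent copies of $Z$, where either $|Z|\le\pi$, or $Z=\sigma\langle s,x\rangle\langle s,y\rangle$ for a fixed sign $\sigma$. Then for $0\le\lambda\le N/4$,*
$$\mathbb E\,e^{\lambda\bar Z}\le\exp\big(\lambda\,\mathbb EZ+32\lambda^2/N\big).$$

*Proof.* We first check that $\mathbb E e^{|Z|/4}\le3$, which is clear if $|Z|\le\pi$. In the expansions of $\mathbb E\langle s,x\rangle^{2j}$ and $\mathbb E\langle g,x\rangle^{2j}$, only monomials with all exponents even survive. Even moments equal 1 for a sign and are at least 1 for a standard Gaussian, so $\mathbb E\langle s,x\rangle^{2j}\le\mathbb E\langle g,x\rangle^{2j}$. Summing the exponential series gives $\mathbb Ee^{\langle s,x\rangle^2/4}\le\mathbb Ee^{\langle g,x\rangle^2/4}=\sqrt2$. Since $|Z|\le\max\{\langle s,x\rangle^2,\langle s,y\rangle^2\}$, we get $\mathbb Ee^{|Z|/4}\le2\sqrt2<3$.

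For $a\in[0,1]$, comparing power series gives $e^{az}\le1+az+a^2(e^{|z|}-1)$. With $a=4\lambda/N$ and $z=Z/4$, this yields
$$\mathbb Ee^{\lambda Z/N}\le1+\lambda\,\mathbb EZ/N+32\lambda^2/N^2 .$$
Apply $1+u\le e^u$ and take the $N$-th power. ∎

We can now prove the main theorem.

**Theorem 2.1** (restated). *Let $r=256\,\varepsilon^{-2}\ln(2|P|/\delta)$. Suppose $R=1$, $k\ge r$, and either $t\ge r$ or $\psi$ is the identity. Then $\Pr[|X|>\varepsilon]\le\delta$ and $\mathbb E|X|\le\varepsilon$.*

*Proof.* Set $\lambda=\varepsilon r/128$, so that $0<\lambda\le r/4$. Define
$$A(q,p)=\langle\psi(q),\psi(p)\rangle,\qquad T(q,p)=\frac\pi k\,\|\varphi(q)-\varphi(p)\|_1 . \tag{2}$$
For $q\in Q$, $p\in P$ and $\sigma\in\{\pm1\}$, let
$$W_{q,p,\sigma}=\sigma\big(A(q,p)-\langle q,p_q\rangle\big)+T(q,p_q)-T(q,p). \tag{3}$$

**The variables $W$ dominate the error.** By (1), $X$ is the average over $q\in Q$ of $\langle\psi(q),\psi(c_{\varphi(q)})\rangle-\langle q,p_q\rangle$. By $(\star)$ and the linearity of $\psi$, this term is an average of $A(q,p)-\langle q,p_q\rangle$ over points $p$ with $T(q,p)\le T(q,p_q)$. Therefore, for every outcome of the randomness,
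$$|X|\le\frac1{|Q|}\sum_{q\in Q}\ \max_{p\in P,\ \sigma=\pm1}W_{q,p,\sigma}. \tag{4}$$

**Each $W$ has a small exponential moment.** Fix $q,p,\sigma$, and write $\theta=\theta(q,p)$ and $\theta^*=\theta(q,p_q)$, so that $\theta\ge\theta^*$. We have $\mathbb EA(q,p)=\cos\theta$ because $\mathbb E\,s_is_i^{\top}=I$. By Fact A.1, and since cosine is 1-Lipschitz,
$$\mathbb EW_{q,p,\sigma}=\sigma(\cos\theta-\cos\theta^*)-(\theta-\theta^*)\le0 .$$
Apart from a constant, $W_{q,p,\sigma}$ is the sum of two independent averages. The first is $\sigma A(q,p)$, the average of the $t$ i.i.d. variables $\sigma\langle s_i,q\rangle\langle s_i,p\rangle$. The second is $T(q,p_q)-T(q,p)$, the average of $k$ i.i.d. variables in $\{0,\pm\pi\}$, one for each $g_i$. Applying Lemma A.2 to both gives
$$\mathbb Ee^{\lambda W_{q,p,\sigma}}\le\exp\Big(\lambda\,\mathbb EW_{q,p,\sigma}+\frac{32\lambda^2}{t}+\frac{32\lambda^2}{k}\Big)\le e^{64\lambda^2/r}=e^{\lambda\varepsilon/2}. \tag{5}$$
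If $\psi$ is the identity, then $A(q,p)$ is constant and the term $32\lambda^2/t$ is absent.

**Conclusion.** Exponentiate (4), use convexity, and bound each maximum by a sum. Together with (5), this gives
$$e^{\lambda(|X|-\varepsilon)}\le U:=\frac1{|Q|}\sum_{q,p,\sigma}e^{\lambda(W_{q,p,\sigma}-\varepsilon)},\qquad \mathbb EU\le2|P|\,e^{-\lambda\varepsilon/2}=\delta. \tag{6}$$
Markov's inequality gives $\Pr[|X|>\varepsilon]\le\delta$. Jensen's inequality gives $e^{\lambda(\mathbb E|X|-\varepsilon)}\le\delta\le1$, so $\mathbb E|X|\le\varepsilon$. ∎

For the search theorem, we multiply (6) across repetitions.

**Proposition A.3.** *With $k,t$ as in Theorem 2.1 and any $R\ge1$, we have $\Pr[|X|>\varepsilon]\le\delta^R$.*

*Proof.* Let $X_i$ and $U_i$ be the variables in (6) for repetition $i$. Since $X=\frac1R\sum_iX_i$, we have $e^{\lambda R(|X|-\varepsilon)}\le\prod_iU_i$. The $U_i$ are independent, so their product has mean at most $\delta^R$. Apply Markov's inequality. ∎

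**Theorem 2.2** (restated). *With probability at least $1-n^{-C}$, FDEs of dimension $m^{O(1/\varepsilon^2)}\log n$ return a document whose normalized Chamfer similarity is within $\varepsilon$ of the best, in query time $O(|Q|(d+n)\,\varepsilon^{-2}\log(mn))$.*

*Proof.* Take
$$k=t=\lceil1024\,\varepsilon^{-2}\ln(2m^2)\rceil,\qquad R=\lceil(C+1)\ln n/\ln m\rceil .$$
Then $2^ktR=m^{O(1/\varepsilon^2)}\log n$. Apply Proposition A.3 with accuracy $\varepsilon/2$ and $\delta=1/m$. Each document has error above $\varepsilon/2$ with probability at most $m^{-R}\le n^{-C-1}$. Thus, with probability at least $1-n^{-C}$, all $n$ normalized scores are accurate to within $\varepsilon/2$, and any top-scoring document is within $\varepsilon$ of the best.

Computing $\varphi(q)$ and $\psi(q)$ for all $q$ and all repetitions takes time $O(|Q|\,d\,kR)$. By (1), scoring a document then requires reading $|Q|R$ blocks of length $t=k$. The total time is $O(|Q|(d+n)\,kR)$, and $kR=O(\varepsilon^{-2}\log(mn))$. ∎
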